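# Pricing regression data in any dimension: monotone minimax risks and design-free bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data are sold to a customer who fits a linear regression with $d$ coefficients. The noise law is known but need not be normal, and $d$ may be comparable to the number $n$ of rows. For standard Gaussian covariates and any i.i.d. noise of finite variance, we show that $n-d-1$ times the minimax quadratic risk is nonincreasing for $n\ge d+2$. If the noise also has finite entropy, the minimax Kullback–Leibler risk of prediction is at least its value for normal noise, for every $n\ge d$. For arbitrary covariates and independent log-concave noise, we construct prices that sum to $d$ and control the marginal value of each row. It follows that, for i.i.d. rows with log-concave noise, the flat-prior predictor has squared Hellinger risk at most $16d/(n+1)$, whatever the covariate distribution. We also extend the monotonicity of entropy in the central limit theorem to random projections of every dimension and codimension.**

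## I. Introduction

Madiman, Barron, Kagan and Yu [1] value a bundle of data by the reciprocal of its minimax risk for a location parameter. They prove that this value is fractionally superadditive. For an i.i.d. sample, the minimax risk $R_n$ therefore satisfies
$$R_{n+1}\le \frac{n}{n+1}R_n ,$$
and the same factor holds for vector parameters [2].

Much of the data that people buy consists of rows of a regression. A row sees only one direction of the parameter, and about $d$ rows are used up before estimation can begin. The factor $n/(n+1)$ ignores this. For least squares with Gaussian covariates, the true factor is $(n-d-1)/(n-d)$.

For non-normal noise the best estimator is nonlinear, and its behavior depends strongly on $d/n$. Precise results on this dependence [3]–[5] concern the limit in which $d$ and $n$ grow proportionally. Our first result holds at each finite sample size: with Gaussian covariates, the minimax risk always falls at least as fast as the risk of least squares.

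There is a parallel question for prediction. Liang and Barron [6] identified the minimax predictive density in regression, and Mourtada and Gaïffas [7] evaluated the minimax risk for random covariates and normal noise. We show that, with Gaussian covariates, this value is the minimum over all noise laws of finite variance and entropy. Here the dimension can make a large difference: at $n=d$ the bound is about $\frac12\log d$, whereas the classical approximation $d/(2n)$ equals $\frac12$.

The authors of [1] also record an objection that they leave unanswered, namely that prices ought to reflect marginal utility. We address it for arbitrary designs and log-concave noise. The resulting prices give a prediction bound of order $d/n$ with no assumption on the covariate distribution. The closest general bounds we know are those for $\rho$-estimators [8]. They cover more models and tolerate misspecification, but carry an additional logarithmic factor.

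Section II states the results, and Section III collects standard facts. The proofs occupy Sections IV–VI. Section VII discusses related work and the question that remains open.

## II. Main Results

The model has the following components.

1) There are $N$ sources. Source $i$ supplies $n_i$ rows $(a_j,Y_j)$, where $a_j\in\mathbb R^d$ and $Y_j=a_j\cdot\theta+Z_j$.
2) The noise vectors of different sources are independent of each other and of the covariates. Their laws are known and have finite second moments.
3) The parameter $\theta\in\mathbb R^d$ is unknown.
4) A nonempty bundle $\mathbf s\subset[N]$ has $n_{\mathbf s}$ rows, design matrix $A_{\mathbf s}$ and noise vector $Z_{\mathbf s}$.

Write $K_{\mathbf s}=A_{\mathbf s}^TA_{\mathbf s}$. Let $V_{\mathbf s}$ be the column space of $A_{\mathbf s}$, and let $\Pi_{\mathbf s}$ and $\Pi_{\mathbf s}^\perp$ be the orthogonal projections of $\mathbb R^{n_{\mathbf s}}$ onto $V_{\mathbf s}$ and its complement. We drop the subscript when $\mathbf s=[N]$.

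The design is *Gaussian* if the $a_j$ are i.i.d. $N(0,I_d)$. Logarithms are natural. The entropy $h$ of a projection is computed within its range, and is zero if that range is trivial.

For $n$ i.i.d. rows, define the minimax risks
$$R_n=\inf_{\tilde\theta}\sup_\theta E|\tilde\theta-\theta|^2,\qquad
r_n=\inf_q\sup_\theta E\,D\big(f(\cdot-a_{n+1}\cdot\theta)\,\big\|\,q\big).$$
In the second definition, $f$ is the noise density and $D$ is relative entropy. The density $q$ may depend on the $n$ rows and on a new covariate $a_{n+1}$.

**Theorem 1:** [Monotonicity] Suppose the design is Gaussian and the noise is i.i.d. with finite variance.

(a) The sequence $(n-d-1)R_n$ is nonincreasing for $n\ge d+2$.

(b) If the noise has a density with finite entropy, then for every $n\ge d$,
$$r_n\ \ge\ \frac12\left[\psi\Big(\frac{n+1}2\Big)-\psi\Big(\frac{n+1-d}2\Big)\right]\ \ge\ \frac12\log\frac{n+1}{n+1-d},\tag{1}$$
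where $\psi$ is the digamma function.

For normal noise, the sequence in (a) is constant and the first inequality in (1) is an equality.

Part (a) improves the tariff of [1]. A seller may give away the first $d+1$ rows and charge a constant amount for each further row, calibrated so that the whole sample costs $1/R_n$. Every smaller sample then still costs at least its value.

Theorem 1 comes from an inequality for overlapping bundles, in which the noise may be dependent within a source. Put $m_{\mathbf s}=\min(n_{\mathbf s},d)$, and define the *effective variance* and *effective entropy*
$$\sigma^2(\mathbf s)=\frac1{m_{\mathbf s}}E\big|Z_{\mathbf s}-E[Z_{\mathbf s}\mid A_{\mathbf s},\Pi^\perp_{\mathbf s}Z_{\mathbf s}]\big|^2,\qquad
\eta(\mathbf s)=\frac1{m_{\mathbf s}}h\big(\Pi_{\mathbf s}Z_{\mathbf s}\mid A_{\mathbf s},\Pi^\perp_{\mathbf s}Z_{\mathbf s}\big).$$
For a Gaussian design and $n_{\mathbf s}\ge d+2$, we will see that the minimax quadratic risk of the bundle is
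$$R(\mathbf s)=\frac{d\,\sigma^2(\mathbf s)}{n_{\mathbf s}-d-1}.\tag{2}$$
Weights $\beta(\mathbf s)\ge0$ form a *fractional partition* if $\sum_{\mathbf s\ni i}\beta(\mathbf s)=1$ for every source $i$.

**Theorem 2:** Suppose the design is Gaussian, with $n\ge d$ rows in all. For every fractional partition $\beta$,
$$n\,\sigma^2([N])\le\sum_{\mathbf s}\beta(\mathbf s)\,n_{\mathbf s}\,\sigma^2(\mathbf s).\tag{3}$$
If the noise vector of each source has a density with finite entropy, then also
$$n\,\eta([N])\le\sum_{\mathbf s}\beta(\mathbf s)\,n_{\mathbf s}\,\eta(\mathbf s).\tag{4}$$

By the linear programming duality used in [1], (3) yields numbers $c_i$ with $\sum_{i\in\mathbf s}c_i\le n_{\mathbf s}\sigma^2(\mathbf s)$ for every bundle, and with equality for $[N]$.

Next we fix the design and let each row be a source. The *marginal value* $r(i)$ of row $i$ is the minimax Kullback–Leibler risk of predicting $Y_i$ from the other rows. It equals the expected decrease in the posterior entropy of $\theta$, under the flat prior, when row $i$ is added last.

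Let $\hat\theta$ be the Pitman estimator, which is the flat-prior posterior mean. We assign to row $i$ the price
$$P_i=E\left[\frac{\partial (a_i\cdot\hat\theta)}{\partial Y_i}\right].\tag{5}$$
For comparison, let $\lambda_i$ be the usual leverage of row $i$ in the matrix with rows $a_j/\sqrt{\operatorname{var}Z_j}$. With normal noise, $P_i=\lambda_i$ and $r(i)=-\frac12\log(1-\lambda_i)$.

**Theorem 3:** [Price Allocation] Let the fixed $n\times d$ design have rank $d$ after deletion of any one row. Let $Z_1,\dots,Z_n$ be independent, with log-concave densities that may differ. Then $0\le P_i\le1$, $\sum_iP_i=d$, and
$$\frac12\log\frac1{32(1-P_i)}\ \le\ r(i)\ \le\ 16P_i+\frac12\log\frac1{1-\lambda_i}.\tag{6}$$
In particular, the total marginal value exceeds its normal counterpart by at most $16d$, and
$$\sum_{i=1}^ne^{-2r(i)}\le32(n-d).\tag{7}$$

For random rows, let $\hat q$ be the Bayes predictive density under the flat prior on the span of $a_1,\dots,a_n$. If $a_{n+1}$ lies outside this span, let $\hat q$ be any density. Write $H^2(f,q)=1-\int\sqrt{fq}$.

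**Theorem 4:** Let the covariates be i.i.d. with any distribution on $\mathbb R^d$, and let the noise be i.i.d. with a log-concave density $f$. For all $n$ and $\theta$,
$$E\,H^2\big(f(\cdot-a_{n+1}\cdot\theta),\hat q\big)\le\frac{16\,d}{n+1}.\tag{8}$$
If $a_1,\dots,a_n$ span $\mathbb R^d$ almost surely, then also
$$\frac12\log\frac{n+1}{32(n+1-d)}\ \le\ r_n\ \le\ r_n^{\rm normal}+\frac{16\,d}{n+1},\tag{9}$$
where $r_n^{\rm normal}$ is the minimax risk for the same covariates and normal noise.

The order in (8) is optimal for every $f$ when $d\le n+1$. Let the covariate equal each of the $d$ basis vectors with probability $1/(n+1)$, and zero otherwise. With probability at least $d/(e(n+1))$, the new covariate is a basis vector not yet seen. On that event, the average loss of any predictor tends to one under increasingly diffuse priors.

Our last result concerns entropy alone.

**Theorem 5:** Let $Z$ have $k+c$ i.i.d. coordinates with finite variance and finite entropy. Let $\Pi_W$ be the projection onto an independent, uniformly random $k$-dimensional subspace $W$ of $\mathbb R^{k+c}$. Then
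$$\Delta(k,c)=h(\Pi_WZ\mid W)-k\,h(Z_1)$$
is nondecreasing in both the dimension $k$ and the codimension $c$.

The inequality $\Delta\ge0$ is due to Zamir and Feder [9], who proved it for each fixed subspace. Monotonicity in $c$ for $k=1$ is an averaged form of the weighted inequality of Artstein, Ball, Barthe and Naor [10].

## III. Preliminaries on equivariant estimation and prediction

Suppose $A$ has rank $d$. The error of the Pitman estimator satisfies
$$A(\hat\theta-\theta)=Z-E[Z\mid A,\Pi^\perp Z].\tag{10}$$
This estimator has least quadratic risk among those equivariant under the translations $(A,Y)\mapsto(A,Y+Ab)$. It is therefore minimax, by the Hunt–Stein theorem [11].

Now let the noise coordinates be independent, with finite entropies. The entropies of projections of $Z$ are then bounded uniformly over subspaces. They are bounded above by the Gaussian maximum entropy bound, and below because $h(Z)\le h(\Pi Z)+h(\Pi^\perp Z)$.

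The integral of the likelihood over $\theta$ is the density of $\Pi^\perp Z$ at $\Pi^\perp Y$, divided by $\sqrt{\det K}$. The flat-prior predictor is a ratio of two such integrals. Thus, if $A_{-i}$ has rank $d$, its risk for predicting row $i$ is the constant
$$r(i)=h(\Pi^\perp Z)-h(\Pi_{-i}^\perp Z_{-i})-h(Z_i)+\frac12\log\frac{\det K}{\det K_{-i}}.\tag{11}$$

This predictor is minimax [6]. We recall the argument, since we need it for random designs too. Under the prior $N(0,\tau I_d)$, the entropy $h(\Pi Y\mid\Pi^\perp Z)$ lies between $h(A\theta)$ and the Gaussian upper bound for $h(\Pi Y)$. Hence
$$h(Y)=h(\Pi^\perp Z)+\tfrac12\log\det(2\pi e\tau K)+o(1)\qquad(\tau\to\infty).$$
The Bayes risks $h(Y)-h(Y_{-i})-h(Z_i)$ therefore converge to (11). They are nonnegative, so Fatou's lemma shows that for a random design the minimax risk is the expectation of (11).

We also use the variance drop lemma, applied coordinatewise.

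**Lemma 1:** [12] Let $X_1,\dots,X_N$ be independent. For each $\mathbf s$, let $\phi_{\mathbf s}$ be a centered, square-integrable vector function of $(X_i:i\in\mathbf s)$. For every fractional partition $\beta$,
$$E\Big|\sum_{\mathbf s}\beta(\mathbf s)\phi_{\mathbf s}\Big|^2\le\sum_{\mathbf s}\beta(\mathbf s)E|\phi_{\mathbf s}|^2.$$

Finally, let $X\in\mathbb R^m$ be square-integrable, let $\omega$ be side information, and let $G$ be an independent standard normal vector. Write $M(t)$ for the least mean square error in estimating $X$ from $(\omega,\sqrt tX+G)$. The identity of Guo, Shamai and Verdú [13] reads
$$h(X+G/\sqrt T\mid\omega)=\frac12\int_0^TM(t)\,dt+\frac m2\log\frac{2\pi e}T.\tag{12}$$
As $T\to\infty$, the left side decreases to $h(X\mid\omega)$.

## IV. Comparing minimax risks

In this section the design is Gaussian and $n\ge d$. We regard $\mathbb R^{n_{\mathbf s}}$ as a subspace of $\mathbb R^n$ by padding with zeros. The next lemma is the form of the variance drop that takes account of the dimension.

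**Lemma 2:** Let $X_1,\dots,X_N$ be independent of each other and of $A$. For each $\mathbf s$, let $x_{\mathbf s}\in V_{\mathbf s}$ be a square-integrable function of $V_{\mathbf s}$ and $(X_i:i\in\mathbf s)$, centered given $A$. Then
$$\frac nd\,E\Big|\Pi\sum_{\mathbf s}\beta(\mathbf s)x_{\mathbf s}\Big|^2\le\sum_{\mathbf s}\beta(\mathbf s)\frac{n_{\mathbf s}}{m_{\mathbf s}}E|x_{\mathbf s}|^2$$
for every fractional partition $\beta$.

*Proof:* Apply Lemma 1 to the vectors $\Pi x_{\mathbf s}$, conditionally on $A$. It then suffices to show that
$$E|\Pi x_{\mathbf s}|^2=\frac{d\,n_{\mathbf s}}{n\,m_{\mathbf s}}E|x_{\mathbf s}|^2.\tag{13}$$

We can write $A_{\mathbf s}=U\Lambda$, where $U$ has $m_{\mathbf s}$ orthonormal columns, $\Lambda$ is independent of $U$, and the law of $\Lambda$ is invariant under left multiplication by orthogonal matrices. If $n_{\mathbf s}\le d$, take $U=I$. Otherwise use the polar decomposition $A_{\mathbf s}=U_0K_{\mathbf s}^{1/2}$, in which $U_0$ is a uniformly random frame independent of $K_{\mathbf s}$. With an independent Haar orthogonal matrix $O$, take $U=U_0O^T$ and $\Lambda=OK_{\mathbf s}^{1/2}$.

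Since $\Pi=AK^{-1}A^T$,
$$|\Pi x_{\mathbf s}|^2=(U^Tx_{\mathbf s})^T\,\Lambda K^{-1}\Lambda^T\,(U^Tx_{\mathbf s}),\qquad K=\Lambda^T\Lambda+K_{\mathbf s^c}.$$
The middle matrix is independent of $U^Tx_{\mathbf s}$, because $U$ determines $V_{\mathbf s}$. By invariance, its mean is a multiple of the identity of size $m_{\mathbf s}$. Its expected trace is $E\operatorname{tr}(K^{-1}K_{\mathbf s})$, which equals $dn_{\mathbf s}/n$ because the rows are exchangeable. This proves (13). ∎

*Proof of Theorem 2:* Let $G$ be an independent standard normal vector in $\mathbb R^n$. For $t\ge0$, put
$$\hat Z_{\mathbf s}=E\big[Z_{\mathbf s}\mid A_{\mathbf s},\Pi_{\mathbf s}^\perp Z_{\mathbf s},\sqrt tZ_{\mathbf s}+G_{\mathbf s}\big],\qquad
e_{\mathbf s}=Z_{\mathbf s}-\hat Z_{\mathbf s},\qquad
\sigma_t^2(\mathbf s)=\frac{E|e_{\mathbf s}|^2}{m_{\mathbf s}}.$$
The error $e_{\mathbf s}$ lies in $V_{\mathbf s}$, is centered given $A$, and depends on the design only through $V_{\mathbf s}$.

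A vector of $\mathbb R^{n_{\mathbf s}}$ orthogonal to $V_{\mathbf s}$ is also orthogonal to $V$. So $\Pi_{\mathbf s}^\perp Z_{\mathbf s}$ is determined by $A$ and $\Pi^\perp Z$. It follows that $\Pi\sum_{\mathbf s}\beta(\mathbf s)\hat Z_{\mathbf s}$ is an estimator of $\Pi Z$ based on $(A,\Pi^\perp Z,\sqrt tZ+G)$.

As $\sum_{\mathbf s}\beta(\mathbf s)Z_{\mathbf s}=Z$, the error of this estimator is $\Pi\sum_{\mathbf s}\beta(\mathbf s)e_{\mathbf s}$. The best such estimator has mean square error $d\sigma_t^2([N])$. Lemma 2 therefore gives
$$n\,\sigma_t^2([N])\le\sum_{\mathbf s}\beta(\mathbf s)n_{\mathbf s}\sigma_t^2(\mathbf s).\tag{14}$$
At $t=0$ this is (3).

For (4) we integrate in $t$, as Tulino and Verdú [14] do for sums. Apply (12) with $X=\Pi_{\mathbf s}Z_{\mathbf s}$ and $\omega=(A_{\mathbf s},\Pi_{\mathbf s}^\perp Z_{\mathbf s})$. Given $\omega$, the component of $\sqrt tZ_{\mathbf s}+G_{\mathbf s}$ orthogonal to $V_{\mathbf s}$ is independent noise, so $M(t)=m_{\mathbf s}\sigma_t^2(\mathbf s)$. Thus
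$$\eta(\mathbf s)=\lim_{T\to\infty}\left[\frac12\int_0^T\sigma_t^2(\mathbf s)\,dt+\frac12\log\frac{2\pi e}T\right].$$
Since $\sum_{\mathbf s}\beta(\mathbf s)n_{\mathbf s}=n$, inequality (4) follows from (14). ∎

*Proof of Theorem 1:* We first check (2). By (10), the Pitman error for the bundle $\mathbf s$ is $\Lambda^{-1}U^Te_{\mathbf s}$, with $t=0$. Invariance and the formula for the mean of an inverse Wishart matrix give
$$E(\Lambda\Lambda^T)^{-1}=\frac{I_d}{n_{\mathbf s}-d-1}.$$
As $\Lambda$ is independent of $U^Te_{\mathbf s}$, (2) follows.

Now take $n+1$ i.i.d. rows as the sources, and give weight $1/n$ to each bundle that omits one row. Indexing by bundle size, Theorem 2 says that
$$\sigma^2_{n+1}\le\sigma_n^2,\qquad\eta_{n+1}\le\eta_n\qquad(n\ge d).\tag{15}$$
The first inequality and (2) prove (a).

For $n$ rows we have $h(\Pi^\perp Z\mid A)=nh(Z_1)-d\eta_n$. Averaging (11) over the design gives
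$$r_n=d(\eta_n-\eta_{n+1})-\tfrac12E\log B,\qquad B=\frac{\det K_n}{\det K_{n+1}}.$$
The variable $B$ is a diagonal entry of a uniformly random projection of rank $n+1-d$ in $\mathbb R^{n+1}$. It therefore has the Beta$\big(\frac{n+1-d}2,\frac d2\big)$ law. Now (15) gives the first inequality in (1), and Jensen's inequality gives the second.

For normal noise, $\Pi Z$ and $\Pi^\perp Z$ are independent given $A$. Both sequences in (15) are then constant. ∎

## V. Prices control marginal values

The proofs for arbitrary designs rest on a reverse entropy inequality for two variables.

**Lemma 3:** Let $X$ and $Z$ be independent real random variables with log-concave densities. Put $S=X+Z$ and
$$I=h(S)-h(Z),\qquad L(y)=\frac d{dy}E[X\mid S=y],\qquad\ell=E\,L(S).$$
Then $0\le L\le1$ almost everywhere, and
$$\min(I,1)\le16\ell,\tag{16}$$
$$I\le16\ell+\frac12\log\Big(1+\frac{\operatorname{var}X}{\operatorname{var}Z}\Big),\tag{17}$$
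$$e^{-2I}\le32(1-\ell).\tag{18}$$

*Proof:* By Efron's theorem [15], both $E[X\mid S=y]$ and $E[Z\mid S=y]$ are nondecreasing on the interior of the support of $S$. Their sum is $y$, so both are Lipschitz and $0\le L\le1$.

The main task is to prove that
$$I\le16\ell\qquad\text{whenever }\ell<1/16.\tag{19}$$

*Step 1: quantile coordinates.* Let $f$ be the density of $Z$ and $F_Z$ its distribution function. Put $g_Z=f\circ F_Z^{-1}$, and define $g_S$ in the same way. Both $Z$ and $S$ are log-concave, so $g_Z$ and $g_S$ are positive and concave on $(0,1)$.

Set $g_Z(0)=g_Z(1)=0$. The density of $S$ at $y$ is $E\,g_Z(F_Z(y-X))$, which by concavity is at most $g_Z(F_S(y))$. Hence
$$\rho:=g_Z/g_S\ge1,\qquad I=\int_0^1\log\rho(u)\,du.$$
Inside integrals over $u$, we write $L$ for $L(F_S^{-1}(u))$.

*Step 2: an integral constraint.* Define
$$\phi(z)=E\big[Z\mid S=F_S^{-1}(F_Z(z))\big].$$
This function is locally Lipschitz and nondecreasing, with derivative $(1-L)\rho$ at the quantile $u=F_Z(z)$. The variable $\phi(Z)$ has the law of $E[Z\mid S]$. Concavity of $\log f$ therefore gives $E\log f(\phi(Z))\ge E\log f(Z)$. This use of the convex order follows Yu [16].

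For $0<\varepsilon\le\frac12$, let $T(z)=(1-\varepsilon)z+\varepsilon\phi(z)$. Concavity again gives $E\log f(T(Z))\ge E\log f(Z)$. As $T$ is strictly increasing, Jensen's inequality gives
$$E\log\frac{f(T(Z))\,T'(Z)}{f(Z)}\le\log\int f(T(z))T'(z)\,dz\le0.$$
Thus $E\log\big(1+\varepsilon(\phi'(Z)-1)\big)\le0$. Divide by $\varepsilon$ and let $\varepsilon\to0$. The integrands are bounded below by $-2$, so Fatou's lemma yields $E\phi'(Z)\le1$. Equivalently,
$$\int_0^1(1-L)(\rho-1)\,du\le\ell.\tag{20}$$

*Step 3: the exceptional set.* Let $\mathcal B=\{u:L>\frac12\text{ or }\rho>2\}$. By (20),
$$\int_{\mathcal B^c}\log\rho\le\int_{\{L\le1/2\}}(\rho-1)\le2\ell.\tag{21}$$
The sets $\{L>\frac12\}$ and $\{L\le\frac12,\ \rho>2\}$ each have measure at most $2\ell$. So $\mathcal B$ has measure at most $b:=4\ell<\frac14$.

Let $u\le\frac12$. The open set $\{\rho>2\}$ has measure at most $b$, so some $u'\in[u,u+b]$ has $\rho(u')\le2$. Concavity and positivity give
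$$g_S(u)\ge\frac u{u'}g_S(u'),\qquad g_Z(u')\ge\frac{1-u'}{1-u}g_Z(u)\ge\frac12g_Z(u).$$
Hence $\rho(u)\le4(1+b/u)$. For $u\ge\frac12$, the same bound holds with $1-u$ in place of $u$. These bounds are largest near the two endpoints, so
$$\int_{\mathcal B}\log\rho\le2\int_0^{b/2}\log\big(4(1+b/u)\big)\,du=b\log27.$$
With (21), we get $I\le(2+4\log27)\ell\le16\ell$. This proves (19), and (16) follows at once.

*Step 4: the other two bounds.* A log-concave variable satisfies $h(Z)\ge\frac12\log(4\operatorname{var}Z)$ [17]. The Gaussian upper bound for $h(S)$ then gives
$$I\le\frac12\log\frac{\pi e}2+\frac12\log\Big(1+\frac{\operatorname{var}X}{\operatorname{var}Z}\Big).$$
The first term is less than one. This proves (17) for $\ell\ge1/16$, and (19) covers the other case.

Inequality (18) is trivial if $1-\ell\ge1/16$. Otherwise, exchange $X$ and $Z$ in (19) to get
$$I':=h(S)-h(X)\le16(1-\ell).$$
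The entropy power inequality says that $e^{-2I}+e^{-2I'}\le1$. Hence $e^{-2I}\le2I'\le32(1-\ell)$. ∎

*Proof of Theorem 3:* The Pitman estimator is differentiable almost everywhere on the support of $Y$. Indeed, by Prékopa's theorem, the integrals of the likelihood against $1$, $(\theta_k)_+$ and $(\theta_k)_-$ are log-concave functions of $Y$.

At a point of differentiability, the identity $\hat\theta(Y+Ab)=\hat\theta(Y)+b$ gives $(\nabla\hat\theta)A=I_d$. Taking the trace,
$$\sum_i\frac{\partial(a_i\cdot\hat\theta)}{\partial Y_i}=d.\tag{22}$$

Fix a row $i$. If $a_i=0$, then $P_i=r(i)=0$, so assume $a_i\ne0$. Let $\bar\theta$ be the least squares estimator from the other rows, and put
$$\omega=\Pi^\perp_{-i}Z_{-i},\qquad X=a_i\cdot(\theta-\bar\theta),\qquad S=Y_i-a_i\cdot\bar\theta=X+Z_i.$$
Given $\omega$, the variable $X$ has a log-concave density and is independent of $Z_i$. Let $I_\omega$, $L_\omega$ and $\ell_\omega$ be the quantities in Lemma 3 for this conditional pair.

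The conditional law of $X$ is also the flat-prior posterior of $a_i\cdot(\theta-\bar\theta)$ given the other rows. The flat-prior predictor of $S$ is therefore its conditional density given $\omega$, and
$$a_i\cdot\hat\theta=a_i\cdot\bar\theta+E[X\mid\omega,S].$$
Neither $\bar\theta$ nor $\omega$ involves $Y_i$, so the $i$th term of (22) is $L_\omega(S)$. Consequently
$$r(i)=E\,I_\omega,\qquad P_i=E\,\ell_\omega\in[0,1],$$
and (22) gives $\sum_iP_i=d$.

The number $E\operatorname{var}(X\mid\omega)$ is the Pitman risk for estimating $a_i\cdot\theta$ from the other rows. It is at most the risk of centered weighted least squares, which is $\operatorname{var}(Z_i)\lambda_i/(1-\lambda_i)$. Averaging (17) and using Jensen's inequality gives the upper bound in (6).

Averaging (18) gives
$$e^{-2r(i)}\le E\,e^{-2I_\omega}\le32(1-P_i).$$
This is the lower bound in (6), and its sum over $i$ is (7). ∎

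*Proof of Theorem 4:* We use the leave-one-out averaging argument of Haussler, Littlestone and Warmuth [18]. Condition on the $n+1$ covariates, and restrict the parameter to their span. By (22), the prices (5) sum to the dimension of this span, which is at most $d$.

Suppose $a_i$ lies in the span of the other covariates. Given $\omega$, the expected Kullback–Leibler loss in predicting row $i$ is $I_\omega$. Since $H^2\le\min(D,1)$, inequality (16) bounds the Hellinger risk by
$$E\min(I_\omega,1)\le16P_i.$$

If $a_i$ is outside the span of the others, the $i$th coordinate vector belongs to $V$. Equivariance then gives $P_i=1$, so the bound $16P_i$ holds again.

The average risk over the $n+1$ rows is thus at most $16d/(n+1)$. Exchangeability of the rows gives (8).

For (9), Section III and exchangeability show that $r_n$ is the expectation of $\frac1{n+1}\sum_ir(i)$. The upper bound follows from (6). The lower bound follows from (7), with $n+1$ rows, and Jensen's inequality. ∎

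## VI. Connection to Fisher information

Lemma 2 applies to score functions as well as to estimation errors. This supplies the second half of Theorem 5.

*Proof of Theorem 5:* We have $\Delta=0$ if $k=0$ or $c=0$. For fixed $c=d\ge1$, take $W=V^\perp$ with a Gaussian design of $n=k+d$ rows. Then
$$\Delta(k,d)=d\big(h(Z_1)-\eta_n\big),$$
which is nondecreasing in $k$ by (15).

For fixed $k=d\ge1$, take $W=V$. Let $Z^t=Z+\sqrt tG$, where $t>0$ and $G$ is an independent standard normal vector. Let $\beta$ be the leave-one-out fractional partition of $n+1$ rows, where $n\ge d$.

Given the design, let $\xi_{\mathbf s}$ be the score of $A_{\mathbf s}^TZ^t_{\mathbf s}$. Then $x_{\mathbf s}=A_{\mathbf s}\xi_{\mathbf s}$ is the score of $\Pi_{\mathbf s}Z^t_{\mathbf s}$ within $V_{\mathbf s}$. It is centered and square-integrable, and it depends on the design only through $V_{\mathbf s}$.

The score of a sum of independent vectors is the conditional expectation of the score of a summand. So $\xi=E[\xi_{\mathbf s}\mid A,A^TZ^t]$. Moreover, $\Pi x_{\mathbf s}=AK^{-1}K_{\mathbf s}\xi_{\mathbf s}$ and $\sum_{\mathbf s}\beta(\mathbf s)K_{\mathbf s}=K$. Hence
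$$x=A\xi=E\Big[\Pi\sum_{\mathbf s}\beta(\mathbf s)x_{\mathbf s}\ \Big|\ A,A^TZ^t\Big].$$
Write $J_n(t)$ for the expected squared norm of the score with $n$ rows. Jensen's inequality and Lemma 2 give $J_{n+1}(t)\le J_n(t)$.

The integral form of de Bruijn's identity [19] reads
$$h(\Pi Z\mid V)=\frac d2\log(2\pi e)-\frac12\int_0^\infty\Big[J_n(t)-\frac d{1+t}\Big]dt.$$
The left side is therefore nondecreasing in $n$, which is monotonicity in $c$. ∎

## VII. Discussion

The first inequality in (15) can also be read as a statement about compressed sensing. The number $d\sigma_n^2$ is the least total mean square error for recovering $n$ i.i.d. coordinates from $n-d$ noiseless Gaussian measurements. Adding one unknown and one measurement thus never increases the total error, for any signal law of finite variance.

Lee and Courtade [20] obtain a different sense in which normal linear models are most favorable. They compare lower bounds for estimation in generalized linear models, whereas Theorem 1(b) compares exact prediction risks across noise laws. Lemma 3 is related to the reverse entropy power inequalities of Ball, Nayar and Tkocz [21]. Its feature here is that it bounds an entropy increment by a quantity which, through (22), sums to the dimension.

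The results suggest a common strengthening that we have not proved. For every design as in Theorem 3, and all independent noises of finite variance and entropy, is
$$\sum_{i=1}^ne^{-2r(i)}\le n-d\ ?$$
Normal noise gives equality, since the leverages sum to $d$. For $n=d+1$, the statement is Shannon's entropy power inequality. Theorem 3 proves it within a factor of 32 for log-concave noise, and Theorem 1(b) proves its averaged consequence for Gaussian designs. The exact inequality for general designs remains open, and we do not claim that the constants 16 and 32 are optimal.
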